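\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\cens}{\mathsf{cens}}
\newcommand{\scr}{\mathsf{sec}}
\newcommand{\Thin}{\mathsf{Thin}}
\newcommand{\dlliter}{\textit{DL-Lite}_{\mathcal R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{CQE in Description Logics Through\\ Statistical Indistinguishability}
\author{Claude}
\date{Autonomous unpublished manuscript}

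\begin{document}
\maketitle

\begin{abstract}
We study controlled query evaluation (CQE) over Description Logic ontologies against a user who knows the censor and holds a probabilistic prior on the data. We prove that, for every TBox, every denial policy, and every tuple-independent prior known to the censor, there is a truthful randomized censor whose answers are exactly independent of whether the policy is violated, and which withholds only assertions that occur in minimal violations. Among censors with this independence property, it is optimal for all queries at once. The proof rests on a matching theorem for downward-closed families of sets. Computing an optimal censor is NP-hard for some fixed policy. We therefore also analyze a deterministic censor that ignores the prior and runs in polynomial time for $\dlliter$. We bound the user's posterior against it under every prior with bounded conditional probabilities. For $\dlliter$, no censor that ignores the prior and leaves compliant ABoxes untouched can improve the leading term of this bound.
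\end{abstract}

\section{Introduction}

Controlled query evaluation (CQE) protects a database or an ontology by placing a \emph{censor} between the data and the user \citep{SiJR83,BiBo04,GKKZ15,LeRS19}. A declarative \emph{policy} says what must stay hidden. For instance, a firm that does not want it known that one of its auditors is a shareholder can write the denial
\[
\forall x.\ \mathsf{Auditor}(x)\wedge\mathsf{Shareholder}(x)\rightarrow\bot .
\]
The censor may withhold answers, but it may not invent them.

\citet{CLRS20} studied \emph{indistinguishability-based} (IB) censors for Description Logics (DLs). An IB censor answers on every ABox as it would on some ABox that complies with the policy. They construct two kinds of such censors. One discloses a maximal compliant set of facts, and has to choose arbitrarily among many. The other avoids the choice by disclosing the intersection of all these sets. The paper closes by observing that its user is purely deductive, and by calling for a richer user model. Other work has considered meta-knowledge \citep{BoSa13,Bona22}, epistemic policies \citep{CLMRS24}, priorities \citep{CLMRS25}, and query histories \citep{BCL25}. The guarantees in this line of work are qualitative: the user cannot exclude that the data are compliant.

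Such a guarantee can be very weak. In Example~\ref{ex:leak} a user initially gives a violation probability below $1/900$. After seeing the answers of the intersection censor, she gives it odds above a million to one. We therefore ask whether a truthful censor can make compliant and non-compliant ABoxes indistinguishable \emph{in distribution}, and how much it must then withhold. We call such a censor \emph{statistically IB} (SIB, Section~\ref{sec:framework}), and obtain the following results.

\begin{itemize}
\item For every TBox, policy, and tuple-independent prior known to the censor, there is an SIB censor that \emph{withholds only assertions occurring in minimal violations} (Theorem~\ref{thm:main}). In particular, it leaves compliant ABoxes untouched. No SIB censor answers any query positively with higher probability, and all optimal SIB censors have the same distribution of answers. So there are no incomparable optima to choose from.

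\item Under the same assumptions, a second optimal SIB censor protects all parts of the ABox at once. Whatever the user sees, her posterior probability that something was withheld in a given part is at most her prior probability that a minimal violation meets that part (Theorem~\ref{thm:local}).

\item For $\dlliter$, some optimal SIB censor runs in polynomial time on average whenever the prior probability of compliance is at least inverse polynomial. Without this proviso the task is NP-hard (Section~\ref{sec:computing}).

\item Deleting whole minimal violations, one after another, is a deterministic censor that needs no knowledge of the prior and runs in polynomial time for $\dlliter$. We bound the user's posterior against it for all priors with bounded conditional probabilities, including correlated ones. For $\dlliter$, the leading term of the bound is best possible among censors that ignore the prior and leave compliant ABoxes untouched (Section~\ref{sec:approx}).
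\end{itemize}

Probabilistic notions of secrecy are well established outside CQE. \citet{MiSu07} characterize when a fixed view is independent of a secret query under all tuple-independent priors. \citet{EFW10} use correlation inequalities to certify that a disclosure does not raise the user's confidence in a secret. The SIB condition is the zero-leakage, single-prior case of the framework of \citet{KiMa14}. Closest to our setting, \citet{YCR20} obtain exact independence by erasing positions of a sequence. Their erasures are visible, and their sequential mechanism is shown to be optimal for special distributions. In an ABox, a withheld assertion looks like an absent one, and our censors exploit this.

The mere existence of an SIB censor that leaves compliant ABoxes untouched can be derived from the theorems of \citet{Harr60} and \citet{Stra65}; see Proposition~\ref{prop:assoc}. That argument gives no control over which assertions are deleted, or over what the user learns about them. We obtain this control from a strengthening of a classical matching theorem (Lemma~\ref{lem:matching}), which to our knowledge is new.

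\section{Preliminaries}

We fix a finite signature of concepts and roles. An \emph{assertion} is a ground atom, and an \emph{ABox} is a finite set of assertions. Unless a DL is specified, a \emph{TBox} $\T$ is any finite set of first-order sentences. A \emph{policy} $\Pol$ is a finite set of denials $\forall\vec x.\,\phi(\vec x)\rightarrow\bot$, where $\exists\vec x.\,\phi(\vec x)$ is a Boolean conjunctive query (BCQ). We assume that $\T\cup\Pol$ is consistent, and consider only ABoxes consistent with $\T$. We write $\cl(\A)$ for the set of BCQs entailed by $\T\cup\A$. In complexity statements, $\T$ and $\Pol$ are fixed.

An ABox $\A$ is \emph{safe} if $\T\cup\Pol\cup\A$ is consistent, and \emph{unsafe} otherwise. The empty ABox is safe, and so is every subset of a safe ABox. A \emph{secret} is an inclusion-minimal unsafe ABox. We write $\scr(\A)$ for the union of the secrets contained in $\A$. Thus $\A\setminus\scr(\A)$ is the IAR-repair of $\A$ \citep{LLRRS15}. Note that we look for secrets in $\A$ itself, whereas \citet{CLRS20} look in its ground closure.

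If $\T$ is in $\dlliter$, then $\A$ is unsafe iff it satisfies a fixed union of BCQs, the perfect reformulation of the denial bodies \citep{CDLLR07}. If every denial has at most $k$ atoms, so does every BCQ in this union. Hence secrets have at most $k$ assertions, and safety can be tested in polynomial time.

A \emph{prior} is a probability distribution $\mu$ on the ABoxes contained in a finite set $\F$ of assertions. We assume $0<\mu(\mathrm{safe})<1$ and put
\[
\nu=\mu(\,\cdot\mid\mathrm{safe}),\qquad \bar\nu=\mu(\,\cdot\mid\mathrm{unsafe}).
\]
The prior is \emph{(tuple-)independent} if each $f\in\F$ is present independently with some probability $p_f\in(0,1)$. In this case $\F$ itself is consistent with $\T$. This is the usual model of probabilistic databases \citep{DaSu12}. Assertions that the user knows for certain can be added to an unrestricted TBox.

We write $\lambda_f=p_f/(1-p_f)$ for the odds of $f$, and abbreviate $\prod_{f\in X}\lambda_f$ by $\lambda^X$, and similarly for other families of numbers. A random set is \emph{dominated} by another if the two can be coupled so that the first is always contained in the second.

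\section{CQE through statistical indistinguishability}\label{sec:framework}

A \emph{censor} assigns to every ABox $\A$ a random set $\cens(\A)\subseteq\cl(\A)$, with countably many possible values. The random choice is made once, and the user may learn all of $\cens(\A)$. A censor is \emph{transparent} if $\cens(\A)=\cl(\A)$ for every safe $\A$. It is \emph{deleting} if $\cens(\A)=\cl(\V)$ for a random $\V\subseteq\A$, called the \emph{view}. Our guarantees for deleting censors hold even if the user sees $\V$ itself.

A deterministic censor is IB if for every $\A$ there is a safe $\A'$ with $\cens(\A)=\cens(\A')$. We name the two constructions of \citet{CLRS20} as follows. A \emph{repair censor} discloses the consequences of a maximal safe set of assertions entailed by $\T\cup\A$. The \emph{intersection censor} discloses the consequences of the intersection of all such sets.

\begin{example}\label{ex:leak}
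Let $\T=\emptyset$ and take the denial of the introduction. Let $\mathsf{Auditor}(c)$ and $\mathsf{Shareholder}(c)$ be independent, each with probability $10^{-2}$. A violation has prior probability $10^{-4}$. If a repair censor hides the second assertion, then seeing the first raises this probability to $10^{-2}$.

Now take the denial $\forall x,y.\,C(x)\wedge R(x,y)\rightarrow\bot$. Let the prior be independent, with odds $n^{-2}$ for $C(a)$ and odds $1$ for each of $R(a,b_1),\dots,R(a,b_n)$. A violation has probability below $n^{-2}$. The intersection censor discloses nothing on every unsafe ABox, and the only safe ABox on which it does so is $\emptyset$. After empty answers, the odds of a violation are $(2^n-1)/n^2$. For $n=30$ this exceeds $10^6$.\qed
\end{example}

\begin{definition}[SIB censor]
Let $\T$ be a TBox, $\Pol$ a policy, and $\mu$ a prior. A censor is \emph{statistically indistinguishability-based (SIB)} if $\cens(\A)$ has the same distribution for $\A\sim\nu$ and for $\A\sim\bar\nu$. An SIB censor $\cens$ is \emph{optimal} if, for $\A\sim\mu$, every SIB censor $\cens'$ and every BCQ $q$ satisfy
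\[
\Pr[q\in\cens'(\A)]\le\Pr[q\in\cens(\A)].
\]
\end{definition}

Equivalently, the answers of an SIB censor are independent of whether $\A$ is safe. The same censor is then SIB for every mixture of $\nu$ and $\bar\nu$, so it does not matter how suspicious the user is at the outset. Every possible output also arises from a safe ABox, and is therefore consistent with $\T\cup\Pol$.

Optimality asks for a greatest element, rather than a maximal one. The next lemma identifies the natural candidate.

\begin{lemma}\label{lem:bound}
Let $\mu$ be an independent prior and $\cens$ an SIB censor. For every BCQ $q$,
\[
\Pr[q\in\cens(\A)]\le\nu\{\B: q\in\cl(\B)\}.
\]
Equality holds for all $q$ iff $\cens$ is transparent on the subsets of $\F$.
\end{lemma}
\begin{proof}
The left-hand side equals $\Pr[q\in\cens(\A)\mid\A\text{ safe}]$, and $\cens(\A)\subseteq\cl(\A)$. Every safe $\B\subseteq\F$ has positive probability. So equality for all $q$ means that $\cens(\B)$ contains each $q\in\cl(\B)$ with probability $1$, for every such $\B$.
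\end{proof}

\section{Optimal SIB censors}\label{sec:optimal}

Our censor draws a safe \emph{decoy} ABox and moves some assertions from the real ABox to the decoy. We will arrange that this transfer permutes the pairs of ABoxes and preserves their probabilities. What remains of the real ABox is then distributed like a decoy.

Every finite downward-closed family has a permutation that maps each member to a disjoint one \citep{EHS70,Berg76}. We need, in addition, that an element is left uncovered only when it lies in an obstruction. The factorization of the disjointness matrix used below is classical \citep{Lind69}. The last two factors of $N$ give the additional property.

\begin{lemma}\label{lem:matching}
Let $\D$ be a nonempty downward-closed family of subsets of a finite set $E$. There is a bijection $\theta:\D\to\D$ such that, for every $X\in\D$:
\begin{itemize}
\item[(i)] $\theta(X)\subseteq E\setminus X$;
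\item[(ii)] every element of $E\setminus(X\cup\theta(X))$ belongs to an inclusion-minimal non-member of $\D$ that is contained in $E\setminus X$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider matrices with rows and columns indexed by $\D$. Let $L[X,Y]=1$ if $Y\subseteq X$, and $L[X,Y]=0$ otherwise. When $\D$ is ordered by cardinality, $L$ is triangular with unit diagonal. Let $J$ be diagonal, with $J[X,X]=(-1)^{|X|}$. Since $\D$ is downward closed,
\[
(LJL^{\top})[X,W]=\sum_{U\subseteq X\cap W}(-1)^{|U|},
\]
which is $1$ if $X\cap W=\emptyset$ and $0$ otherwise. The matrix $N=LJL^{\top}JL$ is a product of invertible matrices, and its entries are
\begin{equation}\label{eq:N}
N[X,Y]=\sum_{W\in\D,\ Y\subseteq W\subseteq E\setminus X}(-1)^{|W|}.
\end{equation}
Some term in the Leibniz expansion of $\det N$ is nonzero. So there is a bijection $\theta$ with $N[X,\theta(X)]\neq0$ for all $X$.

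Fix $X$ and put $Y=\theta(X)$. The sum in \eqref{eq:N} is nonempty, which gives (i). Suppose that $e\in E\setminus(X\cup Y)$ violates (ii). Then $W\cup\{e\}\in\D$ for every $W\in\D$ with $W\subseteq E\setminus X$. Indeed, a minimal non-member inside $W\cup\{e\}$ would contain $e$ and lie in $E\setminus X$. Also $W\setminus\{e\}\in\D$, and $e\notin Y$. Adding or removing $e$ therefore pairs the terms of \eqref{eq:N} with opposite signs. Hence $N[X,Y]=0$, a contradiction.
\end{proof}

We pass to probabilities by fixing the intersection and the symmetric difference of two samples, a standard step in proofs of correlation inequalities \citep[see, e.g.,][]{Reim00}.

\begin{lemma}\label{lem:exchange}
Let $\mu$ be an independent prior, and let $\Omega$ be the set of pairs $(\A,\B)$ of subsets of $\F$ with $\B$ safe. There is a bijection $\Phi:\Omega\to\Omega$ that preserves $\mu\times\nu$ and has the form
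\[
\Phi(\A,\B)=(\B\cup H,\ \A\setminus H),\qquad H=H(\A,\B)\subseteq\scr(\A)\setminus\B .
\]
Moreover, $H=\emptyset$ iff $\A$ is safe iff $\B\cup H$ is safe.
\end{lemma}
\begin{proof}
Partition $\Omega$ according to $I=\A\cap\B$ and $E=\A\mathbin{\triangle}\B$. Fix a nonempty class, and let
\[
\D=\{X\subseteq E: I\cup X\text{ is safe}\}.
\]
This family is nonempty and downward closed. The class consists of the pairs
\[
\omega_X=\bigl(I\cup(E\setminus X),\ I\cup X\bigr),\qquad X\in\D .
\]
Take $\theta$ from Lemma~\ref{lem:matching} and set $\Phi(\omega_X)=\omega_{\theta(X)}$. On the class, $\mu(\A)\mu(\B)=\mu(\emptyset)^2(\lambda^I)^2\lambda^E$ is constant. So $\Phi$ is a bijection that preserves $\mu\times\nu$.

Let $(\A,\B)=\omega_X$ and $H=E\setminus(X\cup\theta(X))$. Since $X$ and $\theta(X)$ are disjoint, $\omega_{\theta(X)}=(\B\cup H,\A\setminus H)$. Clearly $H\cap\B=\emptyset$. Every $e\in H$ lies in a minimal non-member $M$ of $\D$ with $M\subseteq E\setminus X$. The set $I\cup M\subseteq\A$ is unsafe, and becomes safe when $e$ is removed. So it contains a secret, and that secret contains $e$. Thus $H\subseteq\scr(\A)$.

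If $\A$ is safe, then $H\subseteq\scr(\A)=\emptyset$. If $H=\emptyset$, then $\A=\A\setminus H$ is safe. Hence the event $H=\emptyset$ has probability $\mu(\mathrm{safe})$. It is contained in the event that $\B\cup H$ is safe, which has the same probability because $\B\cup H\sim\mu$. All points of $\Omega$ have positive probability, so the two events coincide.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\T$ be a TBox, $\Pol$ a policy, and $\mu$ an independent prior. There is a deleting censor, depending on $\mu$, whose view $\V$ has the following properties.
\begin{itemize}
\item[(i)] $\A\setminus\scr(\A)\subseteq\V\subseteq\A$, for every $\A\subseteq\F$ and every random choice.
\item[(ii)] $\V\sim\nu$ both when $\A\sim\nu$ and when $\A\sim\bar\nu$. The censor is an optimal SIB censor.
\item[(iii)] For $\A\sim\mu$, every safe $X\subseteq\F$, and every BCQ $q\notin\cl(X)$,
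\[
\Pr[q\in\cl(\A)\mid\V=X]\ \le\ \mu\{\Z:\Z\text{ is unsafe and }q\in\cl(X\cup\Z)\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Given $\A$, draw $\B\sim\nu$ independently, compute $(\Z,\V)=\Phi(\A,\B)$, and use the view $\V$. Then $\V=\A\setminus H$ with $H\subseteq\scr(\A)$, which is (i).

If $\A\sim\mu$, then $(\Z,\V)\sim\mu\times\nu$, so $\V\sim\nu$. Conditioned on $\A$ being safe, $\V=\A\sim\nu$. It follows that $\V\sim\nu$ also conditioned on $\A$ being unsafe. The censor is thus SIB and transparent, and Lemma~\ref{lem:bound} shows that it is optimal.

For (iii), suppose that $\V=X$ and $q\in\cl(\A)$. Then $H\neq\emptyset$, so $\Z=\B\cup H$ is unsafe. Moreover $\A=X\cup H\subseteq X\cup\Z$, so $q\in\cl(X\cup\Z)$. The bound follows because $\Z\sim\mu$ is independent of $\V$.
\end{proof}

The bound in (iii) is at most the prior probability of $q$ given $X\subseteq\A$. So knowing how the censor works never makes a BCQ more likely than the disclosed assertions do at face value. Combining the theorem with Lemma~\ref{lem:bound}, we also get uniqueness.

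\begin{corollary}\label{cor:unique}
Under an independent prior, an SIB censor is optimal iff it is transparent on the subsets of $\F$. For $\A\sim\mu$, the output of every optimal SIB censor is distributed as $\cl(\B)$ with $\B\sim\nu$.
\end{corollary}

\begin{example}
Let $\T=\emptyset$, take the denial of the introduction, and give each of $\mathsf{Auditor}(c)$ and $\mathsf{Shareholder}(c)$ probability $1/2$. On the only unsafe ABox, an optimal SIB censor must disclose the first assertion, the second, or neither, each with probability $1/3$. So it must be randomized, and it cannot always disclose a maximal safe set.\qed
\end{example}

The SIB condition concerns the event that \emph{some} denial is violated. A transparent censor cannot in general make its output independent of each denial separately. To see this, let $\T=\emptyset$, let $f,g,h$ be independent assertions of probability $1/4$, and deny $f\wedge g$ and $g\wedge h$. The output would have the same distribution given $f\wedge g$, given $g\wedge h$, and unconditionally. The first equality forces the same output distribution on the ABoxes $\{f,g\}$ and $\{g,h\}$, so neither reveals $f$ or $h$. Then $f$ or $h$ is revealed with probability at most $1/4$. But transparency makes this probability at least $21/64$.

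Running the transfer backwards gives a different kind of guarantee, which does hold for all parts of the ABox at once.

\begin{theorem}\label{thm:local}
Let $\T$ be a TBox, $\Pol$ a policy, and $\mu$ an independent prior. There is an optimal SIB deleting censor such that, for $\A\sim\mu$ and conditioned on any value of $\V$, the withheld set $\A\setminus\V$ is dominated by $\scr(\Z)$ with $\Z\sim\mu$. In particular, for every $G\subseteq\F$,
\[
\Pr[\A\cap G\text{ is unsafe}\mid\V]\ \le\ \Pr[(\A\setminus\V)\cap G\neq\emptyset\mid\V]\ \le\ \Pr[\scr(\A)\cap G\neq\emptyset].
\]
\end{theorem}
\begin{proof}
Draw $\B\sim\nu$ independently of $\A$, and let $(\Z,\V)=\Phi^{-1}(\A,\B)$. By Lemma~\ref{lem:exchange}, $\A=\V\cup H$ with $H\subseteq\scr(\Z)\setminus\V$, and $H=\emptyset$ when $\A$ is safe. So the censor is deleting and transparent. As before, $(\Z,\V)\sim\mu\times\nu$, and the censor is SIB and optimal. Domination holds because $\A\setminus\V=H\subseteq\scr(\Z)$ and $\Z$ is independent of $\V$. Finally, $\V$ is safe, so an unsafe $\A\cap G$ contains a withheld assertion.
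\end{proof}

Some assumption on the prior is necessary. A prior is \emph{associated} if $\mu(U\cap U')\ge\mu(U)\mu(U')$ for all upward-closed families $U,U'$ of subsets of $\F$. Independent priors are associated \citep{Harr60}.

\begin{proposition}\label{prop:assoc}
Let $\T=\emptyset$. A distribution $\mu$ on the subsets of $\F$ admits a transparent SIB censor for every policy with $0<\mu(\mathrm{safe})<1$ iff it is associated.
\end{proposition}
\begin{proof}
On $\A\sim\bar\nu$, a transparent SIB censor must output $\cl(\V)$ with $\V\sim\nu$. Truthfulness means $\V\subseteq\A$. So such a censor exists iff $\nu$ is dominated by $\bar\nu$. By the theorem of \citet{Stra65}, this holds iff $\nu(U)\le\bar\nu(U)$ for every upward-closed $U$, that is, iff $\mu(U\cap\mathrm{unsafe})\ge\mu(U)\mu(\mathrm{unsafe})$. Every upward-closed $U'$ with $0<\mu(U')<1$ is the unsafe family of a policy, namely the one that denies its minimal members. For other $U'$ the inequality is trivial.
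\end{proof}

\section{Query answering under optimal SIB censors}\label{sec:computing}

Once a view has been computed, queries are answered over it by any standard reasoner. So we need only consider the cost of computing the view. The input is $\A$ together with $\F$ and the rational numbers $p_f$.

The proof of Theorem~\ref{thm:main} uses a matching of exponential size. The next construction avoids it. It produces an optimal SIB censor, but we do not claim properties (i) and (iii) for it. Like the mechanism of \citet{YCR20}, it decides one position at a time.

\begin{theorem}\label{thm:compute}
Let $\T$ be a $\dlliter$ TBox and $\Pol$ a policy. For independent priors $\mu$, the view of an optimal SIB deleting censor can be computed:
\begin{itemize}
\item[(i)] in expected time at most a polynomial divided by $\mu(\mathrm{safe})$, on average over $\A\sim\mu$;
\item[(ii)] in expected polynomial time for every $\A$, provided that the probability of safety can be computed in polynomial time for all assertion probabilities in $[0,1]$.
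\end{itemize}
\end{theorem}
\begin{proof}
If $\A$ is safe, return $\A$. Otherwise make two passes over $\F=\{f_1,\dots,f_n\}$. The first turns $\A\sim\bar\nu$ into a subset $\B\sim\mu$. The second turns $\B$ into a subset $\V\sim\nu$. The resulting censor is transparent and SIB, hence optimal. At step $i$ we write $p=p_{f_i}$, and the \emph{prefix} of a set is its intersection with $\{f_1,\dots,f_{i-1}\}$.

\emph{First pass.} Let $u_1$ and $u_0$ be the $\mu$-probabilities of unsafety given the prefix of $\A$ and given that $f_i$ is present or absent, respectively. Put $u=pu_1+(1-p)u_0\le u_1$. If $f_i\in\A$, put it in $\B$ with probability $u/u_1$. Given the prefix of $\A$ and the earlier coins, $f_i\in\A$ has probability $pu_1/u$. So $f_i\in\B$ has probability $p$, and $\B\sim\mu$.

\emph{Second pass.} Let $s_1$ and $s_0$ be the $\mu$-probabilities of safety given the prefix of $\V$ built so far and given that $f_i$ is present or absent. Put $s=ps_1+(1-p)s_0\ge s_1$. If $f_i\in\B$, put it in $\V$ with probability $s_1/s$. The prefix stays safe, so $s>0$. The event $f_i\in\B$ is independent of the prefix of $\V$. Hence $f_i\in\V$ has conditional probability $ps_1/s$, exactly as under $\nu$. Thus $\V\sim\nu$.

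Under the assumption of (ii), all these probabilities can be computed. For (i), we simulate the two coins instead.

For the coin $u/u_1$, sample from $\bar\nu$ conditioned on the prefix and on the presence of $f_i$. Then redraw $f_i$ with probability $p$, and succeed if the result is unsafe. This has probability $p+(1-p)u_0/u_1=u/u_1$. Unsafety is a DNF of polynomial size, so the sample can be drawn exactly in expected polynomial time \citep{JVV86}: choose a term in proportion to its probability, complete it at random, and accept if it is the first satisfied term.

For the coin $s_1/s$, sample $X$ from $\nu$ conditioned on the prefix, and succeed if $X\cup\{f_i\}$ is safe. Rejection sampling needs $1/s$ trials in expectation. A safe prefix whose $\mu$-probability is $m$ occurs with probability $ms/\mu(\mathrm{safe})$. Summing over prefixes, step $i$ needs at most $1/\mu(\mathrm{safe})$ trials on average.
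\end{proof}

The assumption in (ii) holds whenever the perfect reformulation of the policy is on the tractable side of the dichotomy of \citet{DaSu12}. Some assumption is needed, by the usual encoding of independent sets.

\begin{theorem}\label{thm:hard}
Let $\T=\emptyset$ and $\Pol=\{\forall x,y.\,C(x)\wedge R(x,y)\wedge C(y)\rightarrow\bot\}$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm lists the assertions disclosed by an optimal SIB censor in expected polynomial time for all independent priors, even on average over $\A\sim\mu$.
\end{theorem}
\begin{proof}
Take a simple graph with $n$ vertices and $m$ edges, orient the edges arbitrarily, and let $t=2^{n+m+2}$. Give $C(v)$ odds $t$ for each vertex $v$, and $R(u,v)$ odds $t^{n+1}$ for each edge $(u,v)$. A safe ABox with $a$ role assertions and $b$ concept assertions has weight $t^{(n+1)a+b}$. The heaviest ones consist of all edges and a maximum independent set. The others together weigh at most $2^{n+m}/t=1/4$ times the maximum.

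Draw $\A\sim\mu$ and run the algorithm. By Corollary~\ref{cor:unique}, the listed assertions are distributed as $\nu$. So they give a maximum independent set with probability at least $4/5$. Stopping after ten times the bound on the expected time leaves success probability at least $7/10$, which puts Independent Set in RP.
\end{proof}

\section{Approximating optimal SIB censors}\label{sec:approx}

Exact independence requires the censor to know the prior, and it can be expensive. We now give a censor that avoids both problems and has a weaker guarantee in the style of Theorem~\ref{thm:local}. The guarantee covers many more priors.

\begin{definition}[Bounded prior]
Let $p_f\in(0,1)$ for $f\in\F$. A prior $\pi$ is \emph{$p$-bounded} if $\pi(X\cup\{f\})\le\lambda_f\,\pi(X)$ for all $X\subseteq\F$ and $f\in\F\setminus X$.
\end{definition}

In words, $f$ has probability at most $p_f$ given the status of all other assertions. The product distribution with probabilities $p_f$ is $p$-bounded. So is its conditioning on consistency with $\T$, which allows assertions that exclude each other through disjointness axioms. Every prior that gives all subsets of $\F$ positive probability is $p$-bounded for some $p$.

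Order the assertions lexicographically. For distinct finite sets, let $S<S'$ if the largest element of $S\mathbin{\triangle}S'$ is in $S'$. Proper subsets come first, so the least unsafe subset of an unsafe ABox is a secret. The algorithm has a rational parameter $r_f\in[0,1)$ for each assertion.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Algorithm 1:} $\Thin_r$\\
\textbf{input:} a TBox $\T$, a policy $\Pol$, an ABox $\A$;\quad \textbf{output:} a safe $\V\subseteq\A$.
\begin{tabbing}
1)~\=$\V\leftarrow\A$;\\
2)\>\textbf{while} $\V$ is unsafe \textbf{do}\\
3)\>\quad\=let $S$ be the least unsafe subset of $\V$;\\
4)\>\>draw $K\subseteq S$, taking each $f$ independently with probability $r_f$,\\
\>\>\quad conditioned on $K\neq S$;\\
5)\>\>$\V\leftarrow(\V\setminus S)\cup K$;\\
6)\>\textbf{return} $\V$.
\end{tabbing}
\end{minipage}}
\end{center}

There are at most $|\A|$ iterations. Step~3 scans $\V$ from its largest assertion downwards, and drops each one whose removal leaves the current set unsafe. Step~4 can be carried out one assertion at a time. So the algorithm runs in expected polynomial time whenever safety is decidable in polynomial time, as it is for $\dlliter$. It always satisfies $\A\setminus\scr(\A)\subseteq\V$.

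Both extreme cases are familiar procedures. For $r=0$, the algorithm deterministically removes a maximal family of disjoint secrets, as in the standard approximation of hitting sets. For $r=p$, it is the resampling algorithm of \citet{MoTa10}, which here can only delete. The next theorem bounds what the output reveals about the run. It needs no local-lemma condition on the overlaps between secrets.

\begin{theorem}\label{thm:thin}
Let $\T$ be a TBox, $\Pol$ a policy, and $\pi$ a $p$-bounded prior, and let $r_f\le p_f$ for all $f\in\F$. Run $\Thin_r$ on $\A\sim\pi$. Conditioned on any possible output, the family of secrets chosen in step~3 is dominated by the random family that contains each secret $S\subseteq\F$ independently with odds
\[
w_S=\frac{\prod_{f\in S}\lambda_f(1-r_f)}{1-r^S}.
\]
\end{theorem}
\begin{proof}
Let $S_1<\dots<S_m$ be the secrets contained in $\F$. Since $\V$ only shrinks, the algorithm amounts to a single pass $\A=\V_0\supseteq\V_1\supseteq\dots\supseteq\V_m$. Stage $j$ \emph{fires} if $S_j\subseteq\V_{j-1}$, and then applies steps 4 and 5 to $S_j$. Otherwise $\V_j=\V_{j-1}$.

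Let $\rho_j(X)=\Pr[\V_j=X]/\lambda^X$ for $X\subseteq\F$. We claim that every $\rho_j$ is non-increasing under inclusion. For $j=0$, this is $p$-boundedness. Let $j\ge1$ and $S=S_j$. If $S\subseteq X$, then $\rho_j(X)=0$. Otherwise $X$ arises either from $X$ without firing or from $X\cup S$ by firing. Hence
\begin{equation}\label{eq:rho}
\rho_j(X)=\rho_{j-1}(X)+g(X)\,\rho_{j-1}(X\cup S),
\qquad
g(X)=\frac{r^{S\cap X}\prod_{f\in S\setminus X}\lambda_f(1-r_f)}{1-r^S}.
\end{equation}
The inequality $r_f\le p_f$ is equivalent to $r_f\le\lambda_f(1-r_f)$. So $g$ is non-increasing, and $g\le g(\emptyset)=w_S$. Sums and products of nonnegative non-increasing functions are non-increasing, and the sets not containing $S$ form a downward-closed family. This proves the claim.

Given $\V_j=X$, the odds that stage $j$ fired are the ratio of the second summand in \eqref{eq:rho} to the first. By the claim, this ratio is at most $g(X)\le w_S$. The sequence $(\V_j)$ is a Markov chain, so the same bound holds given $\V_j,\dots,\V_m$. These sets determine the output and which later stages fired. Thus, given the output and the later firings, stage $j$ fired with probability at most $w_S/(1+w_S)$. Coupling the stages one at a time, for $j=m,\dots,1$, gives the domination.
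\end{proof}

Let $\Lambda=\sum_S\lambda^S$, where $S$ ranges over the secrets contained in $\F$.

\begin{corollary}\label{cor:thin}
The censor $\Thin_0$ is deterministic, transparent, IB, and independent of the prior. Under every $p$-bounded prior and for every possible output, the posterior odds of a violation are at most $e^{\Lambda}-1$, and for every $G\subseteq\F$,
\[
\Pr[(\A\setminus\V)\cap G\neq\emptyset\mid\V]\ \le\sum_{S:\,S\cap G\neq\emptyset}\lambda^S .
\]
For $\Thin_p$, the last bound holds with $p^S$ in place of $\lambda^S$.
\end{corollary}
\begin{proof}
The output is safe and safe inputs are unchanged, so $\Thin_0$ is transparent and IB. For $r=0$ we have $w_S=\lambda^S$, and for $r=p$ we have $w_S/(1+w_S)=p^S$. The input is safe iff no secret is chosen. By Theorem~\ref{thm:thin}, for $r=0$ this has posterior probability at least $\prod_S(1+\lambda^S)^{-1}\ge e^{-\Lambda}$. Every withheld assertion lies in a chosen secret, so a union bound gives the rest.
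\end{proof}

Suppose that $\T$ is in $\dlliter$, denials have at most $k$ atoms, and the prior is independent with all $p_f\le1/2$. Then $\lambda^S\le2^kp^S$. The displayed bound is therefore at most $2^k$ times the prior expected number of secrets in $\A$ that meet $G$. If the censor knows the prior, $\Thin_p$ removes the factor $2^k$. Also, the secrets removed by $\Thin_0$ are disjoint, so it deletes at most $k$ times the minimum number of assertions needed to make $\A$ safe. In the second part of Example~\ref{ex:leak}, $\Lambda=1/n$, and the posterior odds fall from $(2^n-1)/n^2$ to at most $e^{1/n}-1$.

The bound $e^\Lambda-1$ is $\Lambda+O(\Lambda^2)$ for small $\Lambda$. We finally show that a transparent censor cannot improve the leading term without knowing the prior.

\begin{theorem}\label{thm:lower}
Let $\T$ be a $\dlliter$ TBox, $\Pol$ a policy, and $\cens$ a transparent, possibly randomized censor. Suppose there is a constant $c$ such that, for all independent priors with every $p_f\le1/2$ and all possible outputs, the posterior probability of a violation is at most $c\Lambda$. Then:
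\begin{itemize}
\item[(i)] $\cens(S)=\cl(\emptyset)$ with probability $1$ for every secret $S$;
\item[(ii)] under every independent prior, the output $\cl(\emptyset)$ gives a violation posterior odds at least $\Lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $S$ be a secret with $\ell$ assertions, and suppose that $\delta=\Pr[\cens(S)\neq\cl(\emptyset)]$ is positive. Take $\F=S$, with all probabilities equal to $p\le1/2$. Then $\Lambda\le2^\ell p^\ell$. By transparency, an output other than $\cl(\emptyset)$ requires $\A\neq\emptyset$, which has probability at most $\ell p$. Such an output occurs together with a violation with probability $\delta p^\ell$. So some output has posterior at least $\delta p^\ell/(\ell p)$. This gives $\delta\le c\,2^\ell\ell p$, which fails for small $p$. Hence (i) holds.

Now take any independent prior. A $\dlliter$ TBox alone entails no assertion, so $\emptyset$ is the only safe ABox with output $\cl(\emptyset)$. By (i), every secret has this output. The posterior odds are therefore at least $\sum_S\mu(S)/\mu(\emptyset)=\Lambda$.
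\end{proof}

Suppose that some secret has at least two assertions. A repair censor discloses something on it. By (i), no repair censor, randomized or not, has a bound of the form $c\Lambda$. Moreover, no transparent censor is SIB for all independent priors. Such a censor would satisfy the hypothesis with $c=1$, because $\mu(\mathrm{unsafe})\le\Lambda$, and (i) would then contradict the SIB condition when $\F$ is that secret. So the dependence on the prior in Theorem~\ref{thm:main} is necessary.

\section{Conclusions}

We have extended instance indistinguishability to users who reason probabilistically. For a known independent prior, a truthful censor can make its answers independent of whether the policy is violated, for every TBox and policy. It needs to withhold only assertions that occur in secrets, and the optimal distribution of answers is unique. For an unknown prior, removing whole secrets one at a time gives a posterior bound that neither repair censors nor the intersection censor achieve in general.

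Three questions remain open. Theorems~\ref{thm:main} and~\ref{thm:local} use the same bijection in opposite directions, and we do not know whether a single censor always satisfies both. We do not know whether property~(i) of Theorem~\ref{thm:main} can be achieved within the time bounds of Theorem~\ref{thm:compute}. Finally, our censors materialize a view, and it would be useful to know which posterior bounds first-order rewriting alone can attain.

\end{document}
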